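# Optimal Bias of Representative Volumes for Nonlinear Random Media via Iterated Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective law of a random material is usually computed by solving a cell problem on a torus of side $L$ and averaging over samples. The accuracy of this method is limited by its bias. For nonlinear equations, the best known bound is $L^{-d}\log^{d+2}L$, due to Fischer and Neukamm. It is restricted to $d\le4$ because it goes through Tikhonov regularization, which saturates. We show that, for uniformly convex energies with a finite range of dependence, the bias is $O(L^{-d})$ in every dimension $d\ge2$, with no logarithm. This holds for the effective energy and, under a smoothness assumption, for the effective flux. The proof borrows an idea of Beugnot, Mairal and Rudi from statistical learning: when the objective is not quadratic, the proximal point method can replace a spectral filter of high qualification.

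## 1 Introduction

We study a material described by a random energy density $V(x,z)$, stationary in $x\in\mathbb R^d$ and convex in $z\in\mathbb R^d$. We write $D$ for derivatives in $z$, set $A=DV$, and often omit $x$. Given a slope $\xi$, the *corrector* $\phi$ has a stationary gradient of mean zero and determines the effective energy and flux:
$$\nabla\cdot A(\xi+\nabla\phi)=0,\qquad \bar V(\xi)=\mathbb E\,V(\xi+\nabla\phi),\qquad \bar A(\xi)=\mathbb E\,A(\xi+\nabla\phi).\tag{1}$$
The *representative volume* method samples an $L$-periodic version of the medium, finds the periodic corrector $\phi^{\rm per}$, and returns
$$\bar V_L(\xi)=L^{-d}\int_{[0,L]^d}V(\xi+\nabla\phi^{\rm per}),\qquad \bar A_L(\xi)=L^{-d}\int_{[0,L]^d}A(\xi+\nabla\phi^{\rm per}).\tag{2}$$
Averaging over samples reduces the fluctuations of (2) but leaves its bias unchanged. Our goal is a sharp bound on the biases $\mathbb E\bar V_L-\bar V$ and $\mathbb E\bar A_L-\bar A$.

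The standard way to compare (1) with (2) is through the Tikhonov, or massive, approximation
$$\lambda\phi_\lambda-\nabla\cdot A(\xi+\nabla\phi_\lambda)=0,\tag{3}$$
which sees the medium up to a distance of about $\lambda^{-1/2}$. One hopes for an energy error of order $\lambda^{d/2}$. However, the error of (3) *saturates* at order $\lambda^2$, which corresponds to $L^{-4}$. For linear equations, better spectral filters remove this obstacle. Nonlinear equations have no spectral calculus, and their bias has been estimated at nearly the right order only for $d\le4$ [2].

The same obstacle arises in supervised learning with non-quadratic losses. Beugnot, Mairal and Rudi [1] observed that iterated Tikhonov regularization is still meaningful there, as the proximal point method, and that it can be analyzed through a product of resolvents. We use this idea to prove the bound $O(L^{-d})$ in every dimension. The decomposition it provides also removes the logarithms, so the result improves on [2] in dimensions two and three as well.

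## 2 Background and Preliminaries

### 2.1 Definitions: Energy and Estimator

Throughout, $d\ge2$. We write $Q_r(x)$ for the cube of side $r$ centered at $x$, and $Q_r=Q_r(0)$.

**Assumption 1 (Uniform convexity).** $V$ is measurable in $x$, and there are $\Lambda,M\ge1$ and $\gamma\in(0,1]$ such that
$$I\le D^2V\le\Lambda I,\qquad |V(x,0)|+|A(x,0)|\le M,\qquad |D^2V(x,z)-D^2V(x,z')|\le M|z-z'|^\gamma .$$

**Definition 1 (Iterated Tikhonov corrector).** Let $r_k=3^k$, $\lambda_k=r_k^{-2}$ and $\phi_0=0$. For $k\geq1$, minimize over stationary functions:
$$\phi_k=\operatorname*{argmin}_v\Big\{\mathbb E\,V(\xi+\nabla v)+\frac{\lambda_k}2\,\mathbb E(v-\phi_{k-1})^2\Big\}.\tag{4}$$

We also use the linearization $\dot\phi_k$ of this sequence in a unit direction $e$, with $\dot\phi_0=0$. Put
$$P_k=\xi+\nabla\phi_k,\quad J_k=A(P_k),\qquad \dot P_k=e+\nabla\dot\phi_k,\quad \dot J_k=D^2V(P_k)\dot P_k .$$
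For each realization, $\phi_k$ and $\dot\phi_k$ are the unique uniformly locally $H^1$ solutions of
$$\phi_k-r_k^2\,\nabla\cdot J_k=\phi_{k-1},\qquad \dot\phi_k-r_k^2\,\nabla\cdot\dot J_k=\dot\phi_{k-1}.\tag{5}$$
The well-posedness of such equations is classical, see [2]. Our approximations of $\bar V(\xi)$ and $e\cdot\bar A(\xi)$ are
$$\mathcal V_k=\mathbb E\,V(P_k),\qquad \mathcal A_k=\mathbb E[J_k\cdot\dot P_k].\tag{6}$$

### 2.2 Dependence and Smoothness Conditions

Let $\mathcal F(O)$ be the $\sigma$-algebra generated by the restriction of $V$ to $O\times\mathbb R^d$.

**Assumption 2 (Finite range).** The law $\mathbb P$ of $V$ is invariant under all translations. The $\sigma$-algebras $\mathcal F(O)$ and $\mathcal F(O')$ are independent whenever $\operatorname{dist}(O,O')\ge1$.

**Definition 2 (Periodization).** A periodization of $\mathbb P$ is a law $\mathbb P_L$ on $L\mathbb Z^d$-periodic energies that satisfies Assumption 1, satisfies Assumption 2 for the distance of the torus, and agrees with $\mathbb P$ on $\mathcal F(Q_{L/2})$.

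For example, if $V$ is a local function of a Poisson process or of a white noise, one samples that process on the torus. The next assumption is needed only for the flux.

**Assumption 3 (Smoothness).** $D^3V$ is bounded by $M$ and is $M$-Lipschitz in $z$. Moreover $\mathcal H(Q_3)$ has finite moments of all orders, where
$$\mathcal H(Q)=[A(\cdot,0)]_{C^\gamma(Q)}+\sup_z\,[D^2V(\cdot,z)]_{C^\gamma(Q)} .$$

### 2.3 Previous Results

**Spectral filters and linear equations.** The saturation of (3) appears in Gloria and Otto [5]. Filters of higher order were introduced by Gloria and Mourrat [6]. With such filters, Gloria, Neukamm and Otto [3] bounded the bias by $L^{-d}\log^dL$ for independent conductances on a lattice. Clozeau, Josien, Otto and Xu [4] removed the logarithm and identified the leading term, for linear equations with $d>2$ whose coefficients are functions of a Gaussian field.

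**Iterated Tikhonov.** Geometric parameters $\lambda_k$ were studied by Hanke and Groetsch [12]. In linear homogenization, Mourrat [7] used iterated resolvents with such parameters to write the effective coefficient as a sum over scales. This is the closest precursor of our decomposition.

**Nonlinear equations.** Under a finite range of dependence, Armstrong and Smart [10] proved convergence with a small algebraic exponent. This is the only quantitative homogenization result that we use. Under a spectral gap inequality, Fischer and Neukamm [2] obtained the bound $L^{-d}\log^{d+2}L$ for $d\le4$, using linearized correctors and a coupling of the two laws.

We borrow two further ideas. Improving a small exponent by controlling "flux minus effective matrix times gradient" comes from the linear theories of Gloria and Otto [8] and of Armstrong, Kuusi and Mourrat [9]. Approximating linearized coefficients by a field of finite range comes from Armstrong, Ferguson and Kuusi [11].

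## 3 Main Result

Fix $K\ge1$ and $|\xi|\le K$. Constants depend only on $d,\Lambda,M,\gamma,K$ and, under Assumption 3, on the moments of $\mathcal H(Q_3)$.

**Theorem 1 (Optimal bias of representative volumes).** *Let Assumptions 1 and 2 hold, let $L\ge8$, and let $\mathbb P_L$ be any periodization of $\mathbb P$. Then*
$$|\mathbb E_L\bar V_L(\xi)-\bar V(\xi)|\le CL^{-d}.$$
*If Assumption 3 also holds, then*
$$|\mathbb E_L\bar A_L(\xi)-\bar A(\xi)|\le CL^{-d}.$$

**Theorem 2 (No saturation).** *Under Assumptions 1 and 2, $|\mathcal V_k-\bar V(\xi)|\le C\lambda_k^{d/2}$. If Assumption 3 also holds, then $|\mathcal A_k-e\cdot\bar A(\xi)|\le C\lambda_k^{d/2}$.*

**Sharpness.** Section 4 gives an example, in every dimension, whose energy bias is exactly a positive multiple of $L^{-d}$. For the flux, $L^{-d}$ is the order of the leading term found in [4].

**Linear equations.** If $V(x,z)=\frac12z\cdot a(x)z$, the first bound of Theorem 1 controls the whole effective matrix by polarization, with no smoothness of $a$. To our knowledge, a bound without logarithm is new even here, both for $d=2$ and for general laws of finite range.

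**Scope.** Our hypotheses do not contain those of [2], which allow monotone systems and some long-range correlations. We treat scalar convex problems, and we need no functional inequality. Both settings include suitable functions of Gaussian fields with smooth, compactly supported covariance.

### 3.1 Sketch of the proof

The complete argument is in the appendix. It has three parts:

- We prove that the residuals of (4) decay at the optimal rate (Appendix B).
- We do the same for the linearized sequence (Appendix C).
- We compare the periodic and whole-space sequences step by step (Appendix D).

**A product of resolvents.** Let $u_k=\nabla\cdot J_k$ be the residual. Subtracting two consecutive equations gives
$$u_k=(1-r_k^2\,\nabla\cdot a_k\nabla)^{-1}u_{k-1},\tag{7}$$
where $a_k$ is the Hessian of $V$ averaged between $P_{k-1}$ and $P_k$. As in [1], this product of resolvents stands in for a spectral filter.

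**Bounding the prefactors.** In [1], self-concordance is used to compare each Hessian with a reference operator, at the cost of one prefactor per step. Our Hessians are not close in norm to any deterministic operator. We show instead that $a_k$ acts on large-scale averages like a constant matrix, with relative error $r_k^{-\beta}$. The resulting prefactors have a convergent product.

**Removing the logarithm.** The decrement $\mathcal V_{k-1}-\mathcal V_k$ is quadratic in the $k$-th step, so it has size $r_k^{-d}$. We show that periodization changes it by at most $Cr_k^{-d}e^{-cL/r_k}$. These terms sum to $CL^{-d}$.

## 4 An Exactly Solvable Example

Let $V(x,z)=\frac12|z|^2+g(x)\cdot z$. The components of $g$ are independent copies of the centered indicator $g_1$ of a Poisson union of balls of diameter one. The corrector solves $-\Delta\phi=\nabla\cdot g$.

Each nonzero Fourier mode of $g$ is projected on one direction. Since the components are independent and identically distributed,
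$$\bar V(\xi)=\tfrac12|\xi|^2-\tfrac12\mathbb E|\nabla\phi|^2=\tfrac12|\xi|^2-\tfrac12\mathbb Eg_1^2 .$$
On the torus the same computation applies, except that the zero mode is left out. Hence, for $L\geq8$,
$$\mathbb E_L\bar V_L(\xi)-\bar V(\xi)=\frac1{2L^d}\int_{\mathbb R^d}\mathbb E[g_1(0)g_1(x)]\,dx>0 .$$

## 5 Conclusion

For convex media of finite range, the representative volume method has bias $O(L^{-d})$ in all dimensions. Proximal iterations remove both the threshold $d=4$ and the logarithmic factors that come with a single Tikhonov step. Extending the result to monotone systems and identifying the limit of $L^d$ times the bias remain open.

# Appendix

## A Notation and basic estimates

### A.1 Notation

We work under $\mathbb P_L$ with $L\in[8,\infty]$, where $\mathbb P_\infty=\mathbb P$. The moment exponent $p\in[2,\infty)$ is arbitrary. The constants $C,c>0$ may depend on integrability exponents, but never on $k$ or $L$. A matrix field is *elliptic* if it is symmetric and lies between $I$ and $\Lambda I$.

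For a cube $Q$ of side $r$, let $nQ$ be the concentric cube of side $nr$, and let $(Y)_Q$ be the average of $Y$ on $Q$. Set
$$\|Y\|_{q,Q}=(|Y|^q)_Q^{1/q},\qquad \|Y\|_Q=\|Y\|_{2,Q},\qquad \|Y\|_{*,Q}=\sup\{|(\zeta Y)_Q|:\ |\zeta|\le1,\ r|\nabla\zeta|\le1\}.$$
We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P_L)$, evaluating stationary fields at the origin. For stationary $Y$, let $N_k^q(Y)=\big\|\,\|Y\|_{q,Q_{r_k}}\big\|_p$ and $N_k=N_k^2$. Then
$$N_k(Y)\le N_{k-1}(Y),\qquad N_k^q(Y)\le\|Y\|_{\max(p,q)},\qquad N_0(Y)\le r_k^{d/2-d/p}N_k(Y).\tag{8}$$
The first two bounds follow from Jensen's inequality. The third follows from $\sum x_i^{p/2}\le(\sum x_i)^{p/2}$, applied over the unit subcubes of $Q_{r_k}$.

For $k\ge1$ define
$$u_k=\nabla\cdot J_k,\qquad U_k=\phi_k-\phi_{k-1}=r_k^2u_k,\qquad P_k^\tau=P_{k-1}+\tau\nabla U_k,$$
and define $\dot u_k,\dot U_k,\dot P_k^\tau$ in the same way. Put
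$$a_k=\int_0^1D^2V(P_k^\tau)\,d\tau,\qquad \dot a_k=\int_0^1D^3V(P_k^\tau)\dot P_k^\tau\,d\tau .$$
Let $b_k,\dot b_k$ be the same integrals with $\tau\,d\tau$ in place of $d\tau$. The matrices $\dot a_k,\dot b_k$ are used only under Assumption 3. The fundamental theorem of calculus gives
$$J_k-J_{k-1}=a_k\nabla U_k,\qquad \dot J_k-\dot J_{k-1}=a_k\nabla\dot U_k+\dot a_k\nabla U_k.\tag{9}$$

We use Meyers' estimates [9, Appendix C]. There is $q_0(d,\Lambda)>2$ such that, if $a$ is elliptic, $2\le q\le q_0$ and $\nabla\cdot(a\nabla v+F)=f$ in $3Q$, then
$$\|\nabla v\|_{q,Q}\le C\big(\|\nabla v\|_{3Q}+\|F\|_{q,3Q}+r\|f\|_{3Q}\big).\tag{10}$$
Also, $\|\nabla\chi\|_{q_0,Q}\le C$ if $\chi\in H_0^1(Q)$ and $\nabla\cdot a(e+\nabla\chi)=0$. From now on we fix $q\in(2,q_0)$ and define $s$ by $1/s=1/2-1/q_0$.

Since $D^2V$ is bounded and Hölder continuous, for every $n\ge1$,
$$\|D^2V(P)-D^2V(P')\|_{n,Q}\le C\|P-P'\|_Q^{\gamma/n}.\tag{11}$$

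### A.2 Deterministic estimates

Given $x$ and $R$, let $\omega=\exp(-|\cdot-x|/(4\Lambda R))$ and $\|Y\|_\omega^2=R^{-d}\int\omega|Y|^2$. We pass between weights and cubes through
$$c\|Y\|_{Q_R(x)}^2\le\|Y\|_\omega^2\le C\sum_{n\in\mathbb Z^d}e^{-|n|/(4\Lambda)}\|Y\|^2_{Q_R(x+Rn)} .$$

**Lemma 1 (Energy estimate).** *Let all matrices below be elliptic and all fields be uniformly locally square integrable. If $v-r^2\nabla\cdot(a\nabla v+F)=f$ and $R\ge r$, then*
$$\|v\|_\omega^2+r^2\|\nabla v\|_\omega^2\le2\|f\|_\omega^2+3r^2\|F\|_\omega^2.\tag{12}$$
*If $v_j-r_j^2\nabla\cdot(a^{(j)}\nabla v_j+F_j)=v_{j-1}$ for $1\le j\le k$ and $R\ge r_k$, then*
$$r_k^{-2}\|v_k\|_\omega^2+\|\nabla v_k\|_\omega^2\le r_k^{-1}\|v_0\|_\omega^2+4\max_j\|F_j\|_\omega^2.\tag{13}$$

*Proof.* Test with $\omega v$. With $X=\|v\|_\omega$, $G=r\|\nabla v\|_\omega$ and $H=r\|F\|_\omega$, we get
$$X^2+G^2\le\|f\|_\omega X+\tfrac14X(G+H)+GH.$$
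Young's inequality gives (12). Iterating it gives (13), since $2^k\le r_k$ and $3\sum_{i\ge0}(2/9)^i<4$. ∎

**Lemma 2 (Bounds and locality).** *Let $\Phi_j=r_j^{-1}(\phi_j,\dot\phi_j)$ and $S_j=(P_j,J_j,\dot P_j,\dot J_j)$. Let $V,\tilde V$ satisfy Assumption 1 and agree on a set $O$, and put $\delta(x)=\operatorname{dist}(x,O^c)$. For $0\le j\le k$ and $Q=Q_{r_k}(x)$,*
$$\|\Phi_j\|_Q+\|S_j\|_{q_0,Q}\le C,\qquad \|\Phi_j-\tilde\Phi_j\|_Q+\|S_j-\tilde S_j\|_Q\le Ce^{-c\delta(x)/r_k}.$$

*Proof.* By subdividing $Q$, it suffices to treat $j=k$. The difference of two values of $A$ is an elliptic matrix times the difference of the arguments. So (13) applies to $(\phi_j)$ with $F_j=A(\xi)$, and to $(\dot\phi_j)$ with $F_j=D^2V(P_j)e$. Together with (10), this gives the first bound.

Next apply (13) to $\phi_j-\tilde\phi_j$. Here $F_j=(A-\tilde A)(\tilde P_j)$ vanishes on $O$, which gives the second bound for the undotted fields.

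Finally apply (13) to $\dot\phi_j-\tilde{\dot\phi}_j$, with $F_j=(D^2V(P_j)-D^2\tilde V(\tilde P_j))\tilde{\dot P}_j$. Hölder's inequality, (11) and the bounds just proved give $\|F_j\|_{Q_{r_k}(y)}\le Ce^{-c\delta(y)/r_k}$ when this cube lies in $O$. Otherwise $\delta(y)\le\sqrt d\,r_k$, and the same bound is immediate. The dotted estimates follow. ∎

### A.3 Probabilistic estimates

Partition a cube of side $R\le L$ into cubes $Q$ of side $r\ge1$. Let $X_Q$ be centered and $\mathcal F(nQ)$-measurable, with $n\geq1$. These variables split into at most $Cn^d$ families of independent variables, on the torus as well as on $\mathbb R^d$. The Marcinkiewicz–Zygmund inequality gives
$$\|\operatorname{avg}_QX_Q\|_p\le C(nr/R)^{d/2}\max_Q\|X_Q\|_p.\tag{14}$$

**Lemma 3 (Averaging).** *Let $1\le j\le k$ and $r_k\le L$. Let $Y$ be a linear function of $(S_j,S_{j-1})$ with bounded, constant, deterministic coefficients. For $\eta\in C_c^\infty(Q_1)$, put $\eta_k=r_k^{-d}\eta(\cdot/r_k)$. Then*
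$$\|\eta_k*\nabla\cdot Y\|_p\le C_\eta r_k^{-1-d/2}\,T_j(Y),\qquad T_j(Y):=j^dr_j^{d/2}\big\|\,\|Y\|_{*,Q_{r_j}}\big\|_p+r_j^{-1}.$$

*Proof.* The variable $r_k(\eta_k*\nabla\cdot Y)(0)$ is centered by stationarity. It is the average of
$$X_Q=\big((\nabla\eta)(-\cdot/r_k)\cdot Y\big)_Q$$
over the subcubes $Q$ of side $r_j$ of $Q_{r_k}$. We have $\|X_Q\|_p\le CW$, where $W=\big\|\,\|Y\|_{*,Q_{r_j}}\big\|_p$.

Let $X_Q^0=\mathbb EX_Q$ and $X_Q^n=\mathbb E[X_Q\mid\mathcal F(nQ)]$ for $n\ge1$. Apply Lemma 2 with $\tilde V=V$ on $nQ$ and $\tilde V=|z|^2/2$ elsewhere. It gives $|X_Q-X_Q^n|\le Ce^{-cn}$. Hence
$$\|X_Q^n-X_Q^{n-1}\|_p\le C\min(W,e^{-cn}).$$
Apply (14) to these increments and sum over $n$. Use the first bound for $n\le Cj$ and the second for larger $n$. The result is at most $C(r_j/r_k)^{d/2}(j^{d/2+1}W+r_j^{-d})$, which suffices since $d\ge2$. ∎

**Proposition 4** (Armstrong and Smart [10, Theorem 3.1 and §3.4]; see also [9, Chapter 11]). *Let $V$ satisfy Assumption 1 and have a $\mathbb Z^d$-stationary law with unit range of dependence. There are $\alpha(d,\Lambda)>0$ and $C(d,\Lambda,M,K)$ such that, for $\square=Q_{3^n}$,*
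$$\mathbb E\Big[\min_{v\in H_0^1(\square)}(V(\xi+\nabla v))_\square-\bar A(\xi)\cdot\xi-\min_{w\in H^1(\square)}\big(V(\nabla w)-\bar A(\xi)\cdot\nabla w\big)_\square\Big]\le C3^{-\alpha n}.$$

Let $v,w$ be the two minimizers and put $h=A(\nabla w)$. By uniform convexity, the bracket is at least $\frac12\|\xi+\nabla v-\nabla w\|_\square^2$. Together with the Euler–Lagrange equation for $w$, this gives
$$h-\bar A(\xi)\perp\nabla H^1(\square),\qquad \|\nabla v\|_\square+\|h\|_\square\le C,\qquad \mathbb E\|A(\xi+\nabla v)-h\|_\square^2\le C3^{-\alpha n}.\tag{15}$$
If $V$ is a quadratic form, then $\bar A(\xi)=\bar a\xi$ for a constant elliptic matrix $\bar a$.

## B Decay of the residuals

### B.1 Comparing the Hessian with a constant matrix

**Lemma 5.** *There is $\beta>0$, independent of $p$, such that the following holds whenever $k\geq1$ and $r_k\le L$. The cube $Q=Q_{r_k}$ has a partition, depending only on $k$, into cubes $\square$ of side at most $r_k^{1/2}$. There are a deterministic constant elliptic matrix $\bar a_k$ and random fields $X_i=e_i+\nabla\chi_i$ and $h_i$, for $1\le i\le d$, such that on each $\square$,*
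$$\chi_i\in H^1_0(\square),\qquad \|X_i\|_{q_0,\square}\le C,\qquad h_i-\bar a_ke_i\perp\nabla H^1(\square).$$
*The variable $\mathcal E_k=r_k^{-1/2}+\max_i\|a_kX_i-h_i\|_Q$ satisfies $\|\mathcal E_k\|_p\le Cr_k^{-2\beta}$. Moreover, if $\nabla\cdot(a_k\nabla w+F)=f$ in $Q$, then*
$$\|(a_k-\bar a_k)\nabla w+F\|_{*,Q}\le C\mathcal E_k\big(\|\nabla w\|_Q+r_k\|f\|_Q\big)+C\|F\|_Q.\tag{16}$$

*Proof.* Put $\ell=3^{\lfloor k/4\rfloor}$ and $\ell'=3^{\lfloor k/2\rfloor}$, and partition $Q$ into cubes of side $\ell'$. For bounded $k$ we may take $\bar a_k=I$ and $X_i=h_i=e_i$. So assume $\ell'\ge3^d\ell$.

**A local approximation of $a_k$.** Glue the fields $(v,h)$ of (15) over the cubes $Q_\ell(y)$, $y\in\ell\mathbb Z^d$. Then $v\in H^1_{\rm loc}$, $\nabla\cdot h=0$, and $\|v\|_\omega\le C\ell$ for the weight with $x=0$ and $R=r_k$.

Let $G=A(\xi+\nabla v)-h$. The variables $\|G\|_{Q_\ell(y)}^2$ are bounded, depend only on $V$ in their own cube, and have mean at most $C\ell^{-\alpha}$. By (14),
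$$\big\|\,\|G\|_\omega^2\big\|_p\le C\ell^{-\alpha}+C(\ell/r_k)^{d/2}.$$
The sequence $\phi_j-v$ satisfies the hypothesis of (13) with $F_j=G$. Therefore
$$\|P_j-\xi-\nabla v\|_Q^2\le Cr_k^{-1/2}+C\|G\|_\omega^2\qquad(j=k-1,k).$$
Set $a^{\rm loc}=D^2V(\xi+\nabla v)$. By (11), the $L^p$ norm of $\|a_k-a^{\rm loc}\|_{s,Q}$ is at most $Cr_k^{-c}$, with $c$ independent of $p$.

**Homogenizing the approximation.** Under $\mathbb P$, the field $a^{\rm loc}(3^d\ell\,\cdot)$ is $\mathbb Z^d$-stationary and has unit range of dependence. Let $\bar a_k$ be its effective matrix. Apply (15) to the associated quadratic energy with slope $e_i$, and undo the rescaling. This gives $\chi_i$ and $h_i$ on each cube $\square$ of side $\ell'$, with
$$\mathbb E\|a^{\rm loc}X_i-h_i\|_\square^2\le C(\ell/\ell')^\alpha.$$
These fields depend only on $V$ in $\square$, and Meyers' estimate bounds $X_i$. Applying (14) again controls $\|a^{\rm loc}X_i-h_i\|_Q$. Since
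$$\|(a_k-a^{\rm loc})X_i\|_Q\le C\|a_k-a^{\rm loc}\|_{s,Q},$$
the bound on $\mathcal E_k$ follows.

Under $\mathbb P_L$ we use the same local constructions, with the same $\bar A(\xi)$ and $\bar a_k$. Since $\ell'\le\sqrt L\le L/2$, their laws on each small cube are unchanged, and the argument applies as written.

**Proof of (16).** Testing the equation with $\chi_i$ gives
$$\int_\square e_i\cdot\big((a_k-\bar a_k)\nabla w+F\big)=\int_\square\big((a_kX_i-h_i)\cdot\nabla w+X_i\cdot F+\chi_if\big).$$
In the definition of $\|\cdot\|_{*,Q}$, replace $\zeta$ by its mean on each $\square$. This changes $\zeta$ by at most $Cr_k^{-1/2}$. Sum the identity over the cubes, and use Cauchy–Schwarz together with $\|\chi_i\|_\square\le Cr_k^{1/2}$. ∎

### B.2 Unfolding the recursion

Let $(v_k,F_k)$ denote either $(u_k,0)$ or, under Assumption 3, $(\dot u_k,\dot a_k\nabla U_k)$. By (9), for $k\ge2$,
$$v_k-\nabla\cdot(r_k^2a_k\nabla v_k+F_k)=v_{k-1}.\tag{17}$$
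Put $m_k=r_k^{1+d/2}N_k(v_k)$ and $f_k=\max_{1\le j\le k}r_j^{d/2}N_j(F_j)$.

**Proposition 6.** *For all $k\ge1$,* $\ m_k+r_k^{2+d/2}N_k(\nabla v_k)\le C(1+k^{d+1}f_k)$.

*Proof.* The case $k=1$ follows from Lemma 2. For $k\ge2$, (12) and (8) give
$$m_k+r_k^{2+d/2}N_k(\nabla v_k)\le C(m_{k-1}+f_k).\tag{18}$$
It therefore suffices to bound $m_k$.

**Reduction to averages.** Let $\eta$ be a smooth probability density supported in $Q_\theta$. By Minkowski's inequality and stationarity,
$$N_k(v_k-\eta_k*v_k)\le C\theta r_kN_k(\nabla v_k).$$
Fix $\theta$ small. Then (18) yields
$$m_k\le\tfrac12m_{k-1}+Cf_k+r_k^{1+d/2}\|\eta_k*v_k\|_p.\tag{19}$$

**Constant-coefficient resolvents.** Let $\Delta_1$ be $J_1$ or $\dot J_1$, so that $v_1=\nabla\cdot\Delta_1$. For $j\ge2$ with $r_j\le L$, let
$$\Delta_j=r_j^2(a_j-\bar a_j)\nabla v_j+F_j.$$
Equation (17) becomes
$$v_j=(1-r_j^2\nabla\cdot\bar a_j\nabla)^{-1}(v_{j-1}+\nabla\cdot\Delta_j).$$
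This resolvent is convolution with a deterministic probability density, so it does not increase the $\|\cdot\|_p$ norm of a stationary field. For every $\eta\in C_c^\infty(Q_1)$, $i\le k$ and $r_k\le L$, we get
$$\|\eta_k*v_i\|_p\le\sum_{j\le i}\|\eta_k*\nabla\cdot\Delta_j\|_p\le C_\eta r_k^{-1-d/2}\sum_{j\le i}T_j(\Delta_j).\tag{20}$$
The second inequality is Lemma 3, which applies by (9). The first holds for any choice of deterministic constant elliptic matrices in the definition of $\Delta_j$.

**Bounding the prefactors.** The event $\{\mathcal E_j>r_j^{-\beta}\}$ has probability at most $C_nr_j^{-n}$ for every $n$. On it we use the bound $\|\Delta_j\|_{Q_{r_j}}\le C$ from Lemma 2. Off it we use (16) with $w=r_j^2v_j$ and $f=v_j-v_{j-1}$, followed by (18). Taking $\beta\le1$, we obtain $T_1(\Delta_1)\le C$ and
$$T_j(\Delta_j)\le Cj^d\big(r_j^{-\beta}(1+m_{j-1})+f_j\big).\tag{21}$$
Let $\bar m_k=\max_{j\le k}m_j$. For $r_k\le L$, (19)–(21) imply
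$$\bar m_k\le C(1+k^{d+1}f_k)+C\sum_{j=2}^kj^dr_j^{-\beta}\,\bar m_{j-1}.$$
Since $\prod_j(1+Cj^dr_j^{-\beta})<\infty$, the discrete Gronwall inequality gives the claim.

**Scales above the period.** Suppose $r_k>L$. The function $v_k$ is periodic with mean zero, so Poincaré's inequality and (18) give
$$m_k\le C(L/r_k)(m_{k-1}+f_k).\tag{22}$$
The factor falls below $1/2$ after a bounded number of steps. The claim thus extends to all $k$. ∎

Take $v_k=u_k$, so that $f_k=0$. Using (10), and then summing the last inequality of (8) over the steps, we get
$$r_kN_k(u_k)+N_k^{q_0}(\nabla U_k)\le Cr_k^{-d/2},\qquad N_0(P_k)\le C.\tag{23}$$
Moreover, (20) and (21) give
$$\|\eta_k*u_j\|_p\le C_\eta r_k^{-1-d/2}\qquad(j\le k,\ r_k\le L).\tag{24}$$

## C The linearized sequence

**Proposition 7.** *Under Assumption 3, for all $k\ge1$ and all $p$,*
$$\|\dot P_k\|_p+\|\dot a_k\|_p+\|\dot b_k\|_p\le C,\qquad r_kN_k(\dot u_k)+N_k^q(\nabla\dot U_k)\le Cr_k^{-d/2}.\tag{25}$$

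*Proof.* **Local regularity.** Split the solution of the first equation of Lemma 1 into the parts driven by $f$ and by $F$. The maximum principle bounds the first by $\sup|f|$. De Giorgi's local bound and (12) bound the second by $Cr\sup|F|$. By induction, $|\phi_k|+|\dot\phi_k|\le Cr_k$, and hence $|u_k|+|\dot u_k|\le C$.

Apply the interior $C^{1,\alpha}$ estimate for scalar equations [13, Chapter 8] to $\nabla\cdot A(P_k)=u_k$. Then apply the Schauder estimate [14, Theorem 8.32] to $\nabla\cdot(D^2V(P_k)\dot P_k)=\dot u_k$. By rescaling, the constants are polynomial in the Hölder norms of the coefficients. For each unit cube $\square$, this gives
$$\sup_\square|\dot P_k|\le Z_{k,\square}\big(1+\|\nabla\dot\phi_k\|_{3\square}\big),\qquad Z_{k,\square}=C\big(1+\mathcal H(3\square)+\|P_k\|_{3\square}\big)^C.\tag{26}$$
By (23), every moment of $Z_{k,\square}$ is bounded uniformly in $k$ and $L$.

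**Moments.** Take $v_k=\dot u_k$ in Proposition 6. Fix $p\ge s$, and put
$$\varepsilon=\frac d{4p},\qquad y_k=1+\max_{j\le k}N_0(\nabla\dot\phi_j).$$
Outside an event of probability $C_nr_k^{-n}$, with $n$ arbitrary, both of the following hold:

- $\|\nabla U_k\|_{q_0,Q_{r_k}}\le r_k^{\varepsilon-d/2}$;
- $Z_{k-1,\square}+Z_{k,\square}\le r_k^\varepsilon$ for every cube $\square$ in the unit partition of $Q_{r_k}$.

There we bound $F_k=\dot a_k\nabla U_k$ by Hölder's inequality and (26). On the exceptional event we use $\|F_k\|_{Q_{r_k}}\le C$, which follows from (9) and Lemma 2. Thus $f_k\le Cr_k^{2\varepsilon}y_k$. Proposition 6 and (8) now give
$$y_k\le y_{k-1}+N_0(\nabla\dot U_k)\le y_{k-1}+Ck^{d+1}r_k^{-d/(2p)}y_k .$$
These coefficients are summable, and Lemma 2 controls any bounded number of initial terms. Hence $y_k\le C$.

Since $p$ is arbitrary, (26) proves the first part of (25). Hölder's inequality, (23), Proposition 6 and (10) then yield
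$$N_k^q(F_k)\le Cr_k^{-d/2},\qquad r_kN_k(\dot u_k)+N_k^q(\nabla\dot U_k)\le Ck^{d+1}r_k^{-d/2}.\tag{27}$$
It remains to remove the factor $k^{d+1}$.

**Changing the slope.** Let primes denote quantities at slope $\xi+te$, with $0<t\le1$. The sequence $\phi_i'-\phi_i-t\dot\phi_i$ satisfies the hypothesis of (13) with forcing
$$A(P_i+t\dot P_i)-A(P_i)-t\dot J_i=O(t^2|\dot P_i|^2).$$
Taking expectations gives $\|P_i'-P_i-t\dot P_i\|_2\le Ct^2$, uniformly over bounded slopes. Consequently $P_i'-P_i$ is the integral of $\dot P_i$ along the segment of slopes, and $\|P_i'-P_i\|_p\le Ct$.

Taylor's formula now shows that $(a_j'-a_j)/t-\dot a_j$ has $L^2$ norm at most $Ct$. All its moments are bounded, so interpolation gives
$$\|a_j'-a_j\|_p\le Ct,\qquad \|(a_j'-a_j)/t-\dot a_j\|_p\le Ct^c.\tag{28}$$

Fix $j\ge2$ with $r_j\le L$. Set $Q=Q_{r_j}$, $t=r_j^{-\beta}$ and $\bar c_j=(\bar a_j'-\bar a_j)/t$. The orthogonality relations of Lemma 5 give
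$$e_i\cdot(\bar a_j'-\bar a_j)e_l=(h_l'\cdot X_i-h_i\cdot X_l')_Q=\big(X_i\cdot(a_j'-a_j)X_l'\big)_Q+O(\mathcal E_j+\mathcal E_j').$$
The first term on the right is at most $C\|a_j'-a_j\|_{s,Q}$ in absolute value. Taking expectations shows that $|\bar c_j|\le C$.

**A second comparison.** Define
$$E=\big((a_j'-a_j)/t-\dot a_j\big)\nabla U_j+(a_j'-a_j)\nabla\dot U_j .$$
By (23), (27) and (28), we have $N_j(E)\le Cj^{d+1}t^cr_j^{-d/2}$. By (9),
$$a_j'\nabla(U_j+t\dot U_j)-tE=(J_j-J_{j-1})+t(\dot J_j-\dot J_{j-1}).$$
The divergence of this field is $u_j-u_{j-1}+t(\dot u_j-\dot u_{j-1})$.

Apply (16) at slope $\xi+te$ to $w=U_j+t\dot U_j$ with $F=-tE$. Apply it again at slope $\xi$ to $w=U_j$ with $F=0$. Subtract the two fields and divide by $t$. The result is
$$\Gamma_j=\dot J_j-\dot J_{j-1}-\bar a_j'\nabla\dot U_j-\bar c_j\nabla U_j,$$
and Hölder's inequality in probability gives
$$\big\|\,\|\Gamma_j\|_{*,Q}\big\|_p\le Cj^{d+1}\big(r_j^{-2\beta}/t+t^c\big)r_j^{-d/2}.$$
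Hence $\sum_jT_j(\Gamma_j)\le C$.

**Conclusion.** Use the first inequality of (20) with the matrices $\bar a_j'$, so that $\Delta_j=\Gamma_j+\bar c_j\nabla U_j$ for $j\geq2$. Lemma 3 controls $\Delta_1$ and the terms $\Gamma_j$. For the other terms, apply (24) to the second derivatives of $\eta$:
$$\|\eta_k*\nabla\cdot(\bar c_j\nabla U_j)\|_p\le C(r_j/r_k)^2r_k^{-1-d/2}.$$
Summing over $j\le k$ gives $\|\eta_k*\dot u_k\|_p\le Cr_k^{-1-d/2}$ whenever $r_k\le L$.

Since $f_k\le C$ by (27), inequality (19) becomes $m_k\le\frac12m_{k-1}+C$. Together with (22), this proves $m_k\le C$ for all $k$. The gradient bound follows from (18) and (10). ∎

## D Proofs of Theorems 1 and 2

Statements about dotted quantities and about $\mathcal A_k$ are made under Assumption 3.

### D.1 Decomposition over the steps

Apply the identity $g(0)-g(1)=-g'(1)+\int_0^1\tau g''(\tau)\,d\tau$ to $g(\tau)=V(P_k^\tau)$ and to $g(\tau)=A(P_k^\tau)\cdot\dot P_k^\tau$. Take expectations and integrate by parts, using stationarity. For $k\geq1$ this gives
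$$\begin{aligned}\mathcal V_{k-1}-\mathcal V_k&=\mathbb E\big[r_k^2u_k^2+\nabla U_k\cdot b_k\nabla U_k\big],\\ \mathcal A_{k-1}-\mathcal A_k&=\mathbb E\big[2r_k^2u_k\dot u_k+2\nabla U_k\cdot b_k\nabla\dot U_k+\nabla U_k\cdot\dot b_k\nabla U_k\big].\end{aligned}\tag{29}$$
By (23), (25) and Hölder's inequality, both expressions are $O(r_k^{-d})$.

By (23), $\nabla\phi_k$ converges in $L^2$ and $u_k\to0$. The limit is a stationary gradient of mean zero with divergence-free flux, so it is the gradient of the corrector. When $L<\infty$ the functions $\phi_k$ are periodic, and the limit is $\nabla\phi^{\rm per}$. Furthermore, by Lemma 2 and (23),
$$|\mathcal A_k-e\cdot\mathbb EJ_k|=|\mathbb E[u_k\dot\phi_k]|\le Cr_k^{-d/2}.$$
Thus $(\mathcal V_k,\mathcal A_k)$ tends to $(\bar V,e\cdot\bar A)$ under $\mathbb P$, and to $(\mathbb E_L\bar V_L,e\cdot\mathbb E_L\bar A_L)$ under $\mathbb P_L$. Summing (29) over the steps after $k$ proves Theorem 2. ∎

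### D.2 Comparing the two laws

By the gluing lemma, we can couple $V\sim\mathbb P$ and $\tilde V\sim\mathbb P_L$ so that they agree on $O=Q_{L/2}$. Let $\delta(x)=\operatorname{dist}(x,O^c)$. Say that a sequence of fields $Y_k$ *decays in $L^n$* if
$$\big(\mathbb E\|Y_k\|^n_{n,Q_{r_k}(x)}\big)^{1/n}\le Ce^{-c\delta(x)/r_k}\qquad\text{for all }k\ge1\text{ and all }x.$$
By interpolation, a sequence that decays in $L^1$ and is bounded in $L^n$ decays in $L^{n'}$ for every $n'<n$.

Lemma 2 and (11) show that $a_k-\tilde a_k$ and $b_k-\tilde b_k$ decay in every $L^n$. The differences $\dot a_k-\tilde{\dot a}_k$ and $\dot b_k-\tilde{\dot b}_k$ decay in $L^1$ by Lemma 2 and the Lipschitz bound on $D^3V$. By (25), they too decay in every $L^n$.

**Lemma 8 (Locality at the optimal size).** *For $v_k=u_k$ and for $v_k=\dot u_k$, the sequences $r_k^{1+d/2}(v_k-\tilde v_k)$ and $r_k^{2+d/2}\nabla(v_k-\tilde v_k)$ decay in $L^2$.*

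*Proof.* We treat $u_k$ first and $\dot u_k$ second. By (17), $w_k=v_k-\tilde v_k$ satisfies, for $k\ge2$,
$$w_k-\nabla\cdot(r_k^2a_k\nabla w_k+H_k)=w_{k-1},\qquad H_k=r_k^2(a_k-\tilde a_k)\nabla\tilde v_k+F_k-\tilde F_k .$$

**The forcing.** We claim that $r_k^{d/2}H_k$ decays in $L^2$. For the first term, use Hölder's inequality with (23) or (25). The remaining term vanishes when $v_k=u_k$. When $v_k=\dot u_k$, it equals
$$(\dot a_k-\tilde{\dot a}_k)\nabla\tilde U_k+\dot a_k\nabla(U_k-\tilde U_k).$$
By the first case, (23) and interpolation, $r_k^{d/2}\nabla(U_k-\tilde U_k)$ decays in $L^q$. Hölder's inequality proves the claim.

**A self-improving inequality.** For small $\kappa>0$, define
$$[Y]_k=\sup_xe^{\kappa\delta(x)/r_k}\big(\mathbb E\|Y\|^2_{Q_{r_k}(x)}\big)^{1/2},\qquad \epsilon_k=r_k^{1+d/2}[w_k]_k .$$
Lemma 2 gives $\epsilon_1+[\nabla w_1]_1\le C$. Since $\delta$ is $1$-Lipschitz and $\kappa$ is small, (12) gives
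$$\epsilon_k+r_k^{2+d/2}[\nabla w_k]_k\le C+Cr_k^{1+d/2}[w_{k-1}]_k .$$

We have two bounds on $w_{k-1}$. One comes from the definition of $\epsilon_{k-1}$. The other comes from applying (23) or (25) to each medium separately. Since $r_k=3r_{k-1}$, they combine into
$$r_{k-1}^{1+d/2}\big(\mathbb E\|w_{k-1}\|^2_{Q_{r_{k-1}}(y)}\big)^{1/2}\le\min\big(C,\ \epsilon_{k-1}e^{-3\kappa\delta(y)/r_k}\big)\le C\epsilon_{k-1}^{1/3}e^{-\kappa\delta(y)/r_k}.$$
Subdividing cubes of side $r_k$, we conclude that
$$\epsilon_k+r_k^{2+d/2}[\nabla w_k]_k\le C\big(1+\epsilon_{k-1}^{1/3}\big).$$
Both terms on the left are therefore bounded uniformly in $k$ and $L$. ∎

**Proof of Theorem 1.** Each law is stationary, so we may average the integrands in (29) over $Q_{r_k}$. Subtract the two versions, changing one factor at a time. In each resulting term, one factor is a difference controlled by Lemma 8 or by the decay of the coefficients. The other factors are controlled by (23) and (25). Since $\delta(0)=L/4$, Hölder's inequality gives
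$$|(\mathcal V_{k-1}-\mathcal V_k)-(\tilde{\mathcal V}_{k-1}-\tilde{\mathcal V}_k)|\le Cr_k^{-d}e^{-cL/r_k},$$
and the same bound for $\mathcal A$.

The initial values $\mathcal V_0$ and $\mathcal A_0$ depend only on the law of $V$ near the origin, so they coincide for the two media. Summing over $k$, both biases are at most
$$C\sum_{k\ge1}r_k^{-d}e^{-cL/r_k}=CL^{-d}\sum_{k\ge1}(L/r_k)^de^{-cL/r_k}\le CL^{-d},$$
because the ratios $L/r_k$ form a geometric sequence. The unit vector $e$ was arbitrary, which completes the proof. ∎
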